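# The Size of Hard Monotone Kernel Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A shape constraint on a kernel machine is an infinite family of inequalities, usually made finite by sampling or by tightening it. In Gaussian kernel ridge regression with a monotonicity constraint, sampling can be lossless: there is a unique smallest finite set of points at which imposing the constraint enforces it everywhere. We determine the size of this set for a fixed number $N$ of samples with positive responses. On an interval $L$ bandwidths long and with ridge parameter $\lambda$, it is of order $L^{4/3}$ whenever $\lambda\ge e^{-L^{2/3}}$. For smaller $\lambda$ and well-separated data that violate monotonicity, it is of order $L\sqrt{\log(1/\lambda)}$, and eventually $\log(1/\lambda)/\log\log(1/\lambda)$. By contrast, non-negativity never requires more than $N+2$ points. The main tool for the upper bound is an inequality between Gaussian kernel determinants.

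## 1 Introduction

Monotonicity is expected of dose-response curves, of expenditure as a function of income, and of the altitude of a climbing aircraft. In a reproducing kernel Hilbert space (RKHS), such a requirement is commonly handled (i) by imposing it at finitely many virtual points (Takeuchi et al., 2006), (ii) by passing to a finite element basis (Bay et al., 2016), or (iii) by adding second-order cone (SOC) buffers at the points of a covering (Aubin-Frankowski and Szabó, 2020, 2022).

The last approach encloses the optimal value between those of a discretized and a tightened problem, $v_{\rm disc}\le\bar v\le v_\eta$, and it has a representer theorem for the tightened solution. We ask about the solution in the middle: **how many virtual points are needed for $v_{\rm disc}=\bar v$?** Equivalently, how long is the kernel expansion of the exact estimator?

The closest results concern other extremal measures. Analyticity gives finite support for minimum-energy measures (Chakrabarty and Samorodnitsky, 2018) and for the optimal input of the Gaussian channel with amplitude constraint $A$ (Smith, 1971). Counting complex zeros gives quantitative bounds (Dytso et al., 2020; Polyanskiy and Wu, 2020). In our problem that method yields only $O(L^2)$ for fixed $\lambda$.

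For the channel, Abbott and Machta (2019) predicted order $A^{4/3}$ atoms. Firdaus et al. (2026) proved the lower bound, and exact asymptotics appear in Fan et al. (2026) and arXiv:2612.10235. The exponent $4/3$ thus has a precedent, but those results do not apply here. Our contact condition concerns the second derivative of a Gaussian mixture, and the kernel governing it changes sign. The data and the ridge parameter also create two further regimes.

We make three **contributions**.

1. We find the order of the number of virtual points, jointly in the bandwidth and the ridge parameter.
2. We find its exact asymptotics as the ridge parameter vanishes.
3. We prove a determinant inequality that compares the solution at distant places without any regularity assumption on the virtual points.

Section 2 states the problem and Section 3 the theorem. The supplement contains the proofs.

## 2 Problem formulation

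**Notations:** Lengths are measured in bandwidths, so the kernel is $k(x,y)=G(x-y)$ with $G(x)=e^{-x^2/2}$. Its RKHS $\mathcal F_k$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Every $h\in\mathcal F_k$ extends to an entire function with $|h(z)|\le\|h\|e^{(\operatorname{Im}z)^2}$. Convolution is denoted by $*$, and zeros are counted with multiplicity.

Let $K=[0,L]$ with $L\ge1$, let $0=x_1<\dots<x_N\le L$, and let $y_n\in[1,B]$ and $0<\lambda\le1$. Our **goal** is to describe
$$
\bar f=\operatorname*{arg\,min}_{f\in\mathcal F_k}\ \frac1N\sum_{n=1}^N|y_n-f(x_n)|^2+\lambda\|f\|^2\quad\text{s.t. } f'(x)\ge0\quad\forall x\in K. \tag{$\mathscr P$}
$$
This is the first example of Aubin-Frankowski and Szabó (2020). Its optimal value is $\bar v$. We write $v_{\rm disc}(T)$ for the optimal value when the constraint is imposed only on a finite set $T\subset K$.

For $\kappa\in(0,1]$, the sample is *$\kappa$-discordant* if $x_{n+1}-x_n\ge\kappa L$ for all $n$ and $y_n\ge y_{n+1}+\kappa$ for some $n$.

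**Remarks:**

- Responses: rescaling $y$ rescales $\bar f$, so the assumption says that the responses are positive with ratios at most $B$.
- Left endpoint: the condition $x_1=0$ excludes trivial cases. A single sample at $L$, for instance, makes the constraint inactive.

## 3 Results

Set
$$
\Theta=L^{2/3}+\log\frac1\lambda,\qquad
\mathcal N=\begin{cases}L\sqrt\Theta,&\Theta\le L^2,\\[2pt] \Theta/\log(e\Theta/L^2),&\Theta>L^2.\end{cases}
$$
Positive constants $c,C$ depend only on $N$ and $B$, and on $\kappa$ where discordance is assumed.

**Theorem** (Exact expansion and its size).

*(i) Representer theorem: There is a unique expansion*
$$
\bar f=\sum_{n=1}^Na_nk(x_n,\cdot)+\sum_{m=1}^M\mu_m\,\partial_xk(t_m,\cdot),\qquad \mu_m>0, \tag{1}
$$
*with finitely many distinct knots $t_m\in K$. Moreover, $v_{\rm disc}(T)=\bar v$ if and only if $T$ contains every knot.*

*(ii) Upper bound: $M\le C\mathcal N$.*

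*(iii) Lower bound: If $\lambda\ge e^{-L^{2/3}}$, or if the sample is $\kappa$-discordant, then $M\ge c\mathcal N-C$.*

*(iv) Vanishing ridge: Fix $L$ and the sample. If the isotonic regression of $(y_n)$ is neither constant nor equal to $(y_n)$, then*
$$
M\sim\frac{\log(1/\lambda)}{2\log\log(1/\lambda)}\qquad(\lambda\to0).
$$

**Proof** (idea): At distance $r$ from the samples and the endpoints, an energy estimate shows that $G*\sum_m\mu_m\delta_{t_m}$ is affine up to relative error $e^{-cr^{2/3}}$. This forces gaps $O(r^{-1/3})$ between knots, so the squared gaps sum to $O(\Theta)$.

The optimality conditions also make the knots a quadrature rule. We test it on a non-negative function that vanishes at nearly all knots. The determinant inequality bounds this function from below in terms of the sum of squared gaps, whereas a crowded window would make it too small. Details are in Section A.

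**Remarks:**

The **order of the constraint** matters. With $f\ge0$ in place of $f'\ge0$, there are at most $N+2$ knots for all $L$ and $\lambda$ (Section B). Under monotonicity, one sample already produces order $L^{4/3}$ knots. Two samples can produce arbitrarily many on a fixed interval.

A **uniform covering** is much larger than the set of knots. The SOC tightening of $(\mathscr P)$ with a common radius admits only $f=0$ unless it has at least $cL^{5/2}$ centers (Section B). The knots do depend on the responses, whereas the covering does not.

The **scope** of the theorem is a fixed sample size, except that the constant in (ii) is independent of $N$ when $\Theta\ge L^2$. We do not determine the sharp dependence on $N$. The proof of (ii) also does not extend to convexity, where the quadrature identity involves fourth derivatives.

## 4 Broader impact

This work is theoretical. It quantifies the expansion length of a predictor that is both exactly optimal and guaranteed to be monotone.

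# Supplement

Section A proves the theorem. Section B proves the two comparisons made in the remarks.

## A Proof

Write $f=\bar f$, $g=f'$, $\ell=\log(1/\lambda)$ and $\Lambda=2L/\lambda$. Note that $\log\Lambda\le C\Theta$. Unnumbered constants may change from line to line.

### (i) Representer theorem

The function $q(x)=e^{-(x-2L)^2/(2L^2)}$ has $\|q\|\le\sqrt L$. On $K$ it satisfies $q\ge e^{-2}$ and $q'\ge e^{-2}/L$. Slater's condition therefore holds, and there is a measure $\mu\ge0$ on $K\cap\{g=0\}$ with
$$
\langle f,h\rangle=\sum_na_nh(x_n)+\int h'\,d\mu\quad(h\in\mathcal F_k),\qquad a_n=\frac{y_n-f(x_n)}{N\lambda}. \tag{2}
$$
Taking $h=q$ gives $\lambda\langle f,q\rangle+\frac1N\sum_nf(x_n)q(x_n)\ge e^{-2}$, so $\|f\|\ge c/\sqrt L$. Thus $g$ is a nonzero entire function and $\mu$ has finite support. This proves (1).

Uniqueness follows from the linear independence of the translates of $G$ and $G'$. If $T$ contains the knots, (2) is the optimality condition of the discretized problem. Conversely, if $v_{\rm disc}(T)=\bar v$, then $f$ solves that problem and has an expansion with knots in $T$. Uniqueness proves (i).

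### Auxiliary results

Comparison with the zero function, and (2) with $h=q$, give
$$
\|f\|\le B\lambda^{-1/2},\qquad \sum_n|a_n|\le B/\lambda,\qquad \mu(K)\le\Lambda^C. \tag{3}
$$
In particular $|f(x)|\le\Lambda^Ce^{-x^2/4}$ for $x\le0$. Put $A(x)=\sum_{x_n\le x}a_n$ and $w=G*\mu-G*A$. Then $w'=-f$ and $w(-\infty)=0$. Hence $w$ is concave on $K$, and
$$
\|f\|+\sup_{x\le2L}|w(x)|\le W:=C\lambda^{-1/2}\big(L+\sqrt{\log\Lambda}\big). \tag{4}
$$

Since $\|f\|^2=\sum_na_nf(x_n)$, some $|f(x_n)|$ is at least $\Lambda^{-C}$. The decay on the negative axis then gives $\|g\|\ge\sup_{\mathbb R}|g|\ge\Lambda^{-C}$. Taking $h=g'$ in (2) yields
$$-\|g\|^2=\sum_na_ng'(x_n)+\int g''\,d\mu.$$
By Cauchy's estimates,
$$
|g(z^*)|\ge\Lambda^{-C}\quad\text{for some }z^*\in\mathbb C\text{ within distance }1\text{ of }K. \tag{5}
$$
The constants in (3)–(5) do not depend on $N$. Every knot in $(0,L)$ is at least a double zero of $g$.

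**Lemma 1.** *Let $\phi\in\mathcal F_k$ and $h\in\{\phi,\phi'\}$. If $h$ has at least $n$ zeros in a disc $|z-a|\le R$ with $a$ real, then on this disc*
$$|h|\le e^2\|\phi\|\,e^{2R'^2}(3R/R')^n\qquad\text{for every }R'\ge3R.$$

*Proof.* Cauchy's estimate gives $|h(z)|\le e^2\|\phi\|e^{2(\operatorname{Im}z)^2}$. Divide $h$ by the monic polynomial with the given zeros, and apply the maximum principle on $|z-a|\le R'$. ∎

**Lemma 2.** *Let $\mu_0\ge0$ give mass at most $C_*$ to each unit interval. Suppose that $|G*\mu_0(x)-1-\alpha x|\le e^{-\omega^2}$ on $[-\omega,\omega]$ for some $\alpha$. There is $C=C(C_*)$ such that, if $\omega\ge C$, then $\mu_0([-C/\omega,C/\omega])>0$.*

*Proof.* Positivity gives $|\alpha|\le2/\omega$. Put $d\nu=d\mu_0-(1+\alpha t)\,dt/\sqrt{2\pi}$ and $R=\theta\omega$, where $\theta$ is a small absolute constant. On $|z|\le2R$ we have $|G*\nu|\le Ce^{2R^2}$.

Apply the two-constants theorem in this disc slit along $[-R,R]$. On $|z|\le R$, the slit has harmonic measure at least an absolute constant $c_0>0$. So there
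$$|G*\nu|\le Ce^{2R^2-c_0\omega^2}\le Ce^{-c\omega^2}.$$
Evaluating at $z=iy$ gives $\big|\int e^{iyt}G(t)\,d\nu(t)\big|\le Ce^{-c\omega^2}$ for $|y|\le R$.

Fix a nonzero, real, even Schwartz function $\vartheta$ with spectrum in $[-\frac12,\frac12]$. Choose $b$ so that $\chi(t)=(b^2-t^2)\vartheta(t)^2$ has positive integral. Fourier inversion gives
$$
\int\chi(Rt)G(t)\,d\mu_0(t)=\frac{\int\chi+o(1)}{\sqrt{2\pi}\,R}+O(e^{-c\omega^2})>0
$$
for large $\omega$. The integrand is non-positive outside $[-b/R,b/R]$. ∎

Let $E=\{x_1,\dots,x_N,L\}$ and $r(x)=\operatorname{dist}(x,E)$. The next proof uses a weighted energy estimate of Agmon type. Firdaus et al. (2026) use exponential weights to a similar end for the channel.

**Lemma 3** (Gaps). *There are constants $C_0,C_1$ with the following property. If $x_0\in K$ and $r(x_0)\ge r_0:=C_0\sqrt{\log\Lambda}$, then $\mu([x_0,x_0+C_1])\ge\Lambda^{-C}$, and some knot lies within $Cr(x_0)^{-1/3}$ of $x_0$.*

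*Proof.* Move the origin to $x_0$ and write $r=r(x_0)$. We choose $C_0$ last, so that $r$ is large and every term $\Lambda^Ce^{-cr^2}$ below is at most $e^{-cr^2/2}$.

*Step 1: there is mass nearby.* Let $\epsilon=\mu([-r/2,r/2])+e^{-r^2/16}$. We claim that $\epsilon\ge\Lambda^{-C}$.

By (1) and (3), $|f(0)|\le\Lambda^C\epsilon$, and we may assume this bound is below $1/2$. By monotonicity, each sample to the left of the origin has $f(x_n)\le\Lambda^C\epsilon$, and hence $a_n\ge1/(2N)$. There is at least one such sample.

Let $f_-$ consist of the terms of (1) located to the left of $-r/2$. On $(-\infty,-r/2]$, both $f-f_-$ and its derivative are bounded by $\Lambda^C\epsilon$. Since $f'$ vanishes at the knots,
$$
\|f_-\|^2=\sum_{x_n<0}a_nf_-(x_n)+\int_{t<-r/2}f_-'\,d\mu\le\Lambda^C\epsilon.
$$
On the other hand $\langle f_-,q\rangle\ge e^{-2}/(2N)$. This proves the claim, and so $\mu([-r/2,r/2])\ge\Lambda^{-C}$.

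*Step 2: the mass is spread evenly.* The function $A$ is constant on $(-r,r)$. So on $[-7r/8,7r/8]$, the non-negative function $G*\mu$ is within $\Lambda^Ce^{-cr^2}$ of the concave function $w+\text{const}$. With $\rho=G*\mu(0)$, concavity and Step 1 give
$$
\rho\ge\Lambda^{-C},\qquad c\rho\le G*\mu\le C\rho\ \text{ on }[-3r/4,3r/4],\qquad |f(0)|\le C\rho/r.
$$
For the rest of this proof, divide $f$ and $\mu$ by $\rho$. Let $\mu_0$ be the restriction of $\mu$ to $[-2r/3,2r/3]$. It has bounded mass on unit intervals. On $[-3r/5,3r/5]$, both $G*\mu-G*\mu_0$ and $f+G'*\mu_0$ are $O(e^{-cr^2})$ in the $C^1$ norm.

The lower bound on $G*\mu_0$ and the Gaussian tails show that every subinterval of $[-3r/5,3r/5]$ of a suitable length $C_1$ has mass at least $c$. This proves the first assertion.

*Step 3: an upper bound on the energy.* Set
$$\beta=r^{-4/3},\qquad \psi(x)=e^{-\beta x^2},\qquad u=-\mu_0'-f(0)/\sqrt{2\pi},\qquad F=G*u,$$
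where $u$ is a distribution. Both $F$ and $F'$ are bounded on $\mathbb R$, and $F=f-f(0)+O(e^{-cr^2})$ in $C^1([-3r/5,3r/5])$. Define
$$
Q=u(\psi F)=\int(\psi F)'\,d\mu_0-\frac{f(0)}{\sqrt{2\pi}}\int\psi F\,dx,\qquad
\mathcal I=\int_{|x|\le r/2}\psi\,|f-f(0)|\,dx.
$$
At the knots $f'=0$, and monotonicity gives $\psi'\cdot(f-f(0))\le0$. Hence
$$
Q\le-\int_{|t|\le3r/5}|\psi'|\,|f-f(0)|\,d\mu+\frac Cr\,\mathcal I+Ce^{-cr^{2/3}}.
$$
For $0\le x\le r/2$ and $t\in[x,x+C_1]$, the integrand at $t$ is at least $c\beta x\psi(x)|f(x)-f(0)|$. The same holds symmetrically on the left. Averaging over $x$ and using Step 2, the integral is at least
$$
c\beta\int_{|x|\le r/2}|x|\,\psi\,|f-f(0)|\,dx\ \ge\ c\sqrt\beta\,\mathcal I.
$$
The last step is Chebyshev's association inequality on each half-interval, where $|x|$ and $|f-f(0)|$ increase together. Since $\sqrt\beta=r^{-2/3}$ dominates $1/r$,
$$
Q\le-cr^{-2/3}\,\mathcal I+Ce^{-cr^{2/3}}. \tag{6}
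$$

*Step 4: the energy is almost positive.* A Gaussian integration gives
$$
\psi(x)G(x-y)=\frac1\pi\iint e^{-\beta p^2-(1-\beta)\xi^2+2i\beta p\xi}\,G(x-p)G(y-p)\,e^{i\xi(x-y)}\,dp\,d\xi.
$$
Apply $u$ in both variables. With $V(p,\xi)=u\big(G(\cdot-p)e^{i\xi\cdot}\big)=O(1+|\xi|)$, we get
$$
Q=\frac1\pi\iint e^{-\beta p^2-(1-\beta)\xi^2}\cos(2\beta p\xi)\,|V(p,\xi)|^2\,dp\,d\xi.
$$
Where the cosine is negative, $|p\xi|\ge\pi/(4\beta)$, and so $\beta p^2+\xi^2/2\ge r^{2/3}$. Therefore $Q\ge-Ce^{-cr^{2/3}}$.

By (6), $\mathcal I\le Ce^{-cr^{2/3}}$. Integrating, $G*\mu_0(x)=1-f(0)x+O(e^{-cr^{2/3}})$ for $|x|\le r^{2/3}$. Lemma 2 with $\omega=cr^{1/3}$ finishes the proof. ∎

Let $S$ be the union of $E$ and the knots. Then
$$
\sum_{\text{gaps }I\text{ of }S}|I|^2\le C\int_Kr(x)^{-1/3}\,dx+Cr_0^2\le C\Theta. \tag{7}
$$
Indeed, on a gap $I$ with midpoint $x$ we have $r\le2r(x)$. If $r(x)\ge r_0$, Lemma 3 gives $|I|^2\le C\int_Ir^{-1/3}$. The remaining gaps lie within $2r_0$ of $E$.

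For a multiset $X\subset\mathbb R$, put $\pi_X(x)=\prod_{\xi\in X}(x-\xi)$. Let $\mathcal V_X$ be the span of the functions $G^{(j)}(\cdot-\xi)$, where $\xi\in X$ and $j$ is less than the multiplicity of $\xi$. Thus $h\perp\mathcal V_X$ means that $h$ vanishes on $X$.

**Lemma 4** (Determinant inequality). *Let $X,Z\subset K$ be multisets with $|Z|=|X|+1$. There is $v\in\mathcal V_Z$ with $\|v\|\le1$ such that:*

*(a) $v=\pi_X\,G\,\Xi$, where $\Xi(x)=\int e^{xs}\,d\varpi(s)$ for a nonzero measure $\varpi\ge0$ on $K$.*

*(b) Every $h\in\mathcal F_k$ vanishing on $X$ satisfies $|h(x)|\le\|h\|\,e^{\Delta(x)^2/2}\,|v(x)|$ for real $x$. Here $\Delta(x)$ is the Euclidean distance between the increasing rearrangements of $(X,x)$ and $Z$.*

*Proof.* For an $n$-tuple $\xi$, let $\mathrm{Van}(\xi)=\prod_{i<j}(\xi_j-\xi_i)$ and
$$\Phi_\xi=k(\xi_1,\cdot)\wedge\dots\wedge k(\xi_n,\cdot)\,/\,\mathrm{Van}(\xi).$$
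This is symmetric in $\xi$, and extends continuously to repeated points through divided differences. The Harish-Chandra–Itzykson–Zuber formula (Itzykson and Zuber, 1980) states that
$$
e^{\Gamma(\xi,z)}:=\frac{\det[e^{\xi_iz_j}]}{\mathrm{Van}(\xi)\mathrm{Van}(z)}=c_n\int_{U(n)}e^{\operatorname{tr}(\operatorname{diag}(\xi)\,U\operatorname{diag}(z)\,U^*)}\,dU,\qquad c_n>0. \tag{8}
$$
We also have $\langle\Phi_\xi,\Phi_z\rangle=e^{\Gamma(\xi,z)-|\xi|^2/2-|z|^2/2}$.

For strictly increasing $\xi$ and $z$, the matrix $H_{ij}=\partial_{\xi_i}\partial_{z_j}\Gamma$ is doubly stochastic. Its rows sum to one because $\Gamma(\xi,z+s\mathbf 1)=\Gamma(\xi,z)+s\sum_i\xi_i$, and its columns do so by symmetry.

For non-negativity, write $d=\det[e^{\xi_iz_j}]$. The Desnanot–Jacobi identity gives
$$
d^2H_{ij}=d\,\partial_{\xi_i}\partial_{z_j}d-\partial_{\xi_i}d\;\partial_{z_j}d=d_-\,d_+.
$$
In $d_-$, row $i$ and column $j$ are deleted. In $d_+$, each is followed by its derivative. Both determinants are positive, by (8) and its confluent limit. Hence $H$ has operator norm at most one.

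Put $\delta=z-\xi$. Then
$$
\Gamma(\xi,\xi)+\Gamma(z,z)-2\Gamma(\xi,z)=\int_0^1\!\!\int_0^1\delta^\top H(\xi+s\delta,\xi+s'\delta)\,\delta\,ds\,ds'\le|\delta|^2.
$$
By continuity, all non-decreasing tuples satisfy
$$
\langle\Phi_\xi,\Phi_z\rangle\ge e^{-|\xi-z|^2/2}\,\|\Phi_\xi\|\,\|\Phi_z\|. \tag{9}
$$

Let $v$ represent the functional $\phi\mapsto\langle\Phi_X\wedge\phi,\Phi_Z\rangle/(\|\Phi_X\|\|\Phi_Z\|)$. Then $v\in\mathcal V_Z$ and $\|v\|\le1$. Since $\Phi_X\wedge k(x,\cdot)=\pi_X(x)\Phi_{(X,x)}$, part (a) follows from (8), because the diagonal entries of $U\operatorname{diag}(Z)U^*$ lie in $K$.

Finally, if $h\perp\mathcal V_X$, then
$$
|h(x)|\le\|h\|\operatorname{dist}(k(x,\cdot),\mathcal V_X)=\|h\|\,|\pi_X(x)|\,\|\Phi_{(X,x)}\|/\|\Phi_X\|.
$$
Together with (9), this gives (b). ∎

### (ii) Upper bound

The function $g$ has at least $2M-4$ zeros in $K$. Apply Lemma 1 at the point $z^*$ of (5), with $a=L/2$, $R=2L$ and $R'=6e\max(L,\sqrt\Theta)$. We obtain
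$$
(2M-4)\log\big(e\max(1,\sqrt\Theta/L)\big)\le C(\Theta+L^2).
$$
This proves (ii) when $\Theta\ge c_1L^2$, for any fixed $c_1>0$.

From now on let $\Theta<c_1L^2$ with $c_1$ small, so that $M\le CL^2$. Put $R=C_2\sqrt\Theta$, with $C_2$ chosen so that $R\ge\max(r_0,C_1+3)$. It suffices to show that every window of length $2R$ contains at most $C\Theta$ knots.

*Step 1: a knot near which $g$ is not too small.* As $c_1$ is small and $|E|\le N+1$, there is an interval $I_0\subset K$ of length $R$, within $CR$ of $z^*$, on which $r\ge R$. Let $a$ be its center. Choose $R_1=CR$ so that the disc $|z-a|\le R_1$ contains $z^*$ and the $R$-neighborhood of $I_0$.

By Lemma 1 and (5), $g$ has at most $C\Theta$ zeros $\zeta_j$ in $|z-a|\le2R_1$. The quotient $g(z)/\prod_j\frac{z-\zeta_j}{R_1}$ has no zeros there. Its modulus is at most $e^{C\Theta}$, by the maximum principle on $|z-a|\le3R_1$, and at least $e^{-C\Theta}$ at $z^*$. Harnack's inequality gives
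$$
|g(z)|\ge e^{-C\Theta}\prod_j\frac{|z-\zeta_j|}{R_1}\qquad(|z-a|\le R_1).
$$
By averaging over $I_0$, choose $x_0\in I_0$ such that
$$
\#\{j:|\zeta_j-x_0|\le2C_1+2\}\le C\sqrt\Theta,\qquad \sum_j\log^+\frac{R_1}{|\zeta_j-x_0|}\le C\Theta.
$$
Let $\Pi$ be the monic polynomial whose roots are the zeros counted on the left. Then
$$
|g(x)|\ge e^{-C\Theta}|\Pi(x)|\quad\text{for }|x-x_0|\le C_1+1,\qquad \deg\Pi\le C\sqrt\Theta. \tag{10}
$$
By Lemma 3, some knot $t\in[x_0,x_0+C_1]$ has $\mu(\{t\})\ge e^{-C\Theta}$.

*Step 2: isolating this knot.* Let $d_1\le d_2\le\dots$ be the distances from $t$ to the other points of $S$, and put $d_0=0$. Let $p$ be the number of these points within distance $1$ of $t$. They are knots and roots of $\Pi$, so $p\le C\sqrt\Theta$.

Set $s_j=L+\sum_{l>j}1/d_l$, and take the largest $j\in\{0,\dots,p\}$ with $d_js_j\le1/100$. For $j<l\le p$ we have $s_{l-1}\le101s_l$. Hence
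$$
\epsilon:=\frac1{100s_j}\ge\frac{101^{-p}}{100(L+|S|)}\ge e^{-C\sqrt\Theta}.
$$
Delete from $S$ the $j$ nearest neighbors of $t$, all of which lie within $\epsilon$ of $t$. Call the result $S'$, and let $T'$ be the set of its knots in $(0,L)$.

*Step 3: a test function.* Consider a window of length $2R$ containing $n$ knots of $(0,L)$. We may assume $n\ge p+2N+4$. Choose in this window a set $J\subset T'\setminus(E\cup\{t\})$ with
$$|J|=|S'|-|T'|+1\le N+2.$$
Let $X$ list each point of $S'\setminus J$ twice. Let $Z$ list each point of $T'$ twice, with one entry omitted. Then $|Z|=|X|+1$, and Lemma 4 supplies a function $v\ge0$. Testing a quadrature rule on such a function is the classical Markov–Stieltjes device (Karlin and Studden, 1966).

Since $g$ vanishes on $Z$, we have $\langle f,v'\rangle=-\langle g,v\rangle=0$. At the points of $S'\setminus J$, which include all samples, $v'=0$ and $v''\ge0$. Thus (2) with $h=v'$ gives $\int v''\,d\mu=0$.

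On $[t-\epsilon,t+\epsilon]$, write $v=(x-t)^2e^{\varphi}$. Lemma 4(a) implies $|(\log G\Xi)'|\le L$ and $(\log G\Xi)''\ge-1$ on $K$. Hence $|\varphi'|\le3s_j$ and $\varphi''\ge-3s_j^2$. On this interval, therefore,
$$
v''=e^\varphi\big(2+4(x-t)\varphi'+(x-t)^2(\varphi''+\varphi'^2)\big)>0,\qquad v\le v''(t).
$$
In particular $v''>0$ at the deleted knots. Only $J$ can contribute negatively to $\int v''\,d\mu$, so
$$
\max_{|x-t|\le\epsilon}v(x)\le v''(t)\le e^{C\Theta}\max_J|v''|. \tag{11}
$$

*Step 4: comparing the two sides.* The function $h=g\,\pi_E^2$ vanishes on $X$. Expanding $\pi_E^2$ about the center of each term of $g$ and using (3) gives $\|h\|\le\Lambda^C$.

A monic polynomial of degree $D$ reaches modulus $(\epsilon/2)^D$ on any interval of length $2\epsilon$. By (10) and Step 2, some $x\in[t-\epsilon,t+\epsilon]$ has
$$|h(x)|\ge|g(x)|\ge e^{-C\Theta}.$$

Both $(X,x)$ and $Z$ arise from the doubled set $S'$ by at most $C$ insertions and deletions. After sorting, their $i$-th entries are therefore within $C$ gaps of the $i$-th entry of that doubled set. The deletions of Step 2 enlarged at most two gaps, each by at most $1$. So (7) and Cauchy–Schwarz give $\Delta(x)^2\le C\Theta$. Lemma 4(b) now yields $v(x)\ge e^{-C\Theta}$.

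On the other hand, $v$ has at least $2(n-p-N-2)$ zeros in the window. Lemma 1, with radii $R+1$ and $3e(R+1)$, and Cauchy's estimate give $\max_J|v''|\le e^{C\Theta-2n}$. By (11), $n\le C\Theta$.

Covering $K$ by $O(L/R)$ windows gives $M\le CL\sqrt\Theta$.

### (iii) Lower bound

Suppose first that $\ell\le L^{2/3}$. We may assume $L$ is large. Some component of $K\setminus E$ has length at least $L/N$, and on its middle third $r\ge L/(3N)\ge r_0$. Lemma 3 gives $M\ge cL^{4/3}$, as required.

Now let $\ell>L^{2/3}$ and let the sample be $\kappa$-discordant. We may assume $\ell$ is large. Then $\Theta\le2\ell$, and (4) gives $W=\lambda^{-1/2+o(1)}$ as $\ell\to\infty$, uniformly in $L$.

If $y_n\ge y_{n+1}+\kappa$, monotonicity of $f$ gives $a_n-a_{n+1}\ge\kappa/(N\lambda)$. So on some interval $I=(x_j,x_j+\kappa L)\subset[0,2L]$, the function $A$ is constant with $|A|\ge c/\lambda$.

*Case $\ell\le10L^2$.* On the middle half of $I$,
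$$
G*\mu=w+G*A=\sqrt{2\pi}\,A\,\big(1+O(e^{-c\ell})\big).
$$
In particular $A>0$ on $I$. Also $G*\mu\le C/\lambda$ on $K$. Lemma 2 thus applies to $\mu/(\sqrt{2\pi}A|_I)$, with $\omega=c\sqrt\ell$, around every point of the middle quarter of $I$. Hence $M\ge cL\sqrt\ell$.

*Case $\ell>10L^2$.* Let $P$ be monic, with a double factor at each knot and simple factors at samples chosen so that $AP$ does not change sign. Its degree is $D\le2M+N$. Expand $P=\sum_jp_j\mathrm{He}_j$ in Hermite polynomials. As its roots lie in $K$, taking the Gaussian $L^2$ norm gives
$$\sum_jp_j^2\,j!\le(L+\sqrt{2D})^{2D}.$$
Moreover $\int\mathrm{He}_j\,G\,(d\mu-A\,dx)=w^{(j)}(0)$. This is at most $W\sqrt{2^jj!}$ in modulus, by (4), the identity $w'=-f$ and the bound $\|G^{(j)}\|^2\le2^jj!$. Since $P$ vanishes at the knots,
$$
\int|AP|\,G\,dx\le2W\big(\sqrt2L+2\sqrt D\big)^D.
$$
The left side is at least $c\lambda^{-1}e^{-2L^2}(\kappa L/4)^D$, by the Korkine–Zolotarev bound $\int_I|P|\ge4(|I|/4)^{D+1}$ for monic polynomials. Taking logarithms,
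$$
\big(\tfrac12-o(1)\big)\,\ell\le2L^2+D\log\big(C+C\sqrt D/L\big). \tag{12}
$$
Either $D\ge\ell$, or the last logarithm is at most $C\log(e\ell/L^2)$. In both cases $D\ge c\ell/\log(e\ell/L^2)$, which proves (iii).

### (iv) Vanishing ridge

A fixed non-monotone sample is $\kappa$-discordant for some $\kappa$. So (12) gives $D\log D\ge(1-o(1))\ell$, and hence $M\ge(\frac12-o(1))\,\ell/\log\ell$.

For the converse, polynomials times $G$ belong to $\mathcal F_k$ and are dense in $C^1(K)$. The sample values of feasible functions are therefore dense among non-decreasing vectors. It follows that $(f(x_n))_n$ converges to the isotonic regression of $(y_n)_n$ as $\lambda\to0$. This limit is not constant, so $\max_Kg$ stays bounded away from zero.

Lemma 1, with $R=2L$ and $R'=\sqrt M$, gives
$$
\max_Kg\le C\lambda^{-1/2}e^{2M}\big(6L/\sqrt M\big)^{2M-4}.
$$
Thus $M\log M\le(\frac12+o(1))\,\ell$, and the theorem is proved. ∎

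## B Comparison with non-negativity and with coverings

**Non-negativity.** Under the constraint $f\ge0$ on $K$, the argument of (i) gives $f=\sum_na_nG(\cdot-x_n)+G*\mu$, with $\mu\ge0$ supported on zeros of $f$. If $f=0$, then $\mu$ is supported on the samples.

Otherwise $f/G$ is a finite exponential sum with at most $N$ negative coefficients. By Descartes' rule of signs it has at most $2N$ real zeros. Interior knots are double zeros, so there are at most $N+2$ knots.

**Uniform coverings.** Take a $\delta$-net $\{\tilde x_m\}$ of $K$, with $L\ge12$. The tightening of Aubin-Frankowski and Szabó (2020) requires $f'(\tilde x_m)\ge\eta\|f\|$ for all $m$, and it implies $f'\ge0$ on $K$. Here
$$
\eta^2=\sup_{|u|\le\delta}\big(2-2(1-u^2)G(u)\big)\ge2\min(\delta,1)^2.
$$
Suppose that $f\ne0$ is feasible. Since $|f'|\le\|f\|$, we have $\delta<1$. Since $|f''|\le\sqrt3\|f\|$, we have $f'\ge\delta\|f\|/2$ within $\delta/2$ of each center.

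These neighborhoods fill a fixed fraction of the middle third of $K$, so $f$ rises there by at least $c\delta L\|f\|$. Hence $|f|\ge c\delta L\|f\|/2$ throughout one of the outer thirds. The inequality $\int f^2\le\sqrt{2\pi}\|f\|^2$ then forces $\delta\le CL^{-3/2}$. The net therefore has at least $cL^{5/2}$ points.
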